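# When Does Bootstrapping Diffusion Need No Residual? A Rigidity Theorem for Partial-View Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial views of data, such as patches, thumbnails and short clips, are often easier to collect than full samples. Bootstrapping diffusion (Ma, 2025) combines denoisers trained on such views and learns the remaining residual from full samples. We ask for which data this residual is zero. We give a complete answer whenever any two views either intersect trivially or share one direction and are otherwise orthogonal. The residual then vanishes on an interval of noise levels if and only if the data split into independent orthogonal blocks, one Gaussian and each of the others contained in a single view. No regularity or moment assumption is needed, and the conclusion persists when the view denoisers are replaced by arbitrary continuous functions. In particular, orthogonality of filters, known to suffice for a product of experts to keep its form under diffusion, is also necessary. The overlap condition is sharp for coordinate views. The proof studies the complex zeros of the noisy density.

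## 1 Introduction

A diffusion model is specified by its denoiser, and learning the denoiser normally takes many full-resolution samples. Ma (2025) proposes to use partial views $A_1\mathbf X_0,\dots,A_I\mathbf X_0$ for most of this work. One trains a denoiser $f_i$ on each view and forms the combination $\sum_i B_if_i(A_ix)$. Full samples are then used to fit the difference between this combination and the true denoiser.

Ma argues that this residual is easy to learn when the views miss little information. In this paper we study the limiting case of that argument: **for which data distributions is there no residual to learn?**

Independent blocks, each visible in one view, are an obvious example. One might expect many others. The score of a Markov chain is a signed sum of scores of pairs and singletons, and the score of a product of experts is a sum of functions of filter responses. A diffusion model, however, needs such a formula after noise has been added, and at a continuum of noise levels.

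We show that for thinly overlapping views, the obvious example is the only one, apart from a Gaussian block. The noisy density extends to an entire function, and a vanishing residual makes its zero set a union of cylinders. The heat equation forces these cylinders to cross in equiangular patterns. Positivity of the density then excludes every pattern that would link different views.

Our contributions are the following.

- We characterize the distributions with zero residual for every thin system of linear views (Theorems 1 and 2), and give consequences for products of experts, Markov models and small residuals (Corollaries 3 and 4).
- For coordinate views, we prove that this characterization holds if and only if no two maximal views share two coordinates (Theorem 5).
- For arbitrary views, we prove that at most one bounded distribution with a given mean and given view marginals has zero residual (Theorem 6).

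## 2 Related Work

MultiDiffusion (Bar-Tal et al., 2023) and DiffCollage (Zhang et al., 2023) combine denoisers of overlapping windows. The latter uses the signed formula for Markov models mentioned above. Du et al. (2023) emphasize that taking products does not in general commute with adding noise. Hu et al. (2025) and Liu et al. (2026) bound the error of local denoising by conditional mutual information.

The closest results are sufficient conditions for exactness. Bradley et al. (2025) prove that linear score composition is exact under an independence condition on orthogonal coordinate blocks. Zach et al. (2024, Theorem 2) prove that a product of Gaussian-mixture experts keeps its form under the heat flow if its filters are orthogonal. We prove necessity, with no parametric restriction on the experts and with views of any dimension.

A splitting into independent blocks and a Gaussian block also describes equality in the geometric Brascamp–Lieb inequality (Valdimarsson, 2008; Aras et al., 2022). There the view projections satisfy $\sum_i c_iP_i=\mathrm{Id}$ with $c_i>0$, and equality requires *each* view denoiser to agree with the projection of the full denoiser. Those results allow any overlaps. We restrict the overlaps but assume only that *some* sum of functions of the views equals the denoiser.

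Our proof borrows two classical ideas. Removing one summand at a time by differentiation comes from the proof of the Darmois–Skitovich theorem (Kagan et al., 1973). Equiangular crossing is familiar for real nodal lines (Cheng, 1976) and for stationary zero sets of the heat equation (Agranovsky and Quinto, 1996). Our density has no real zeros, so we apply this idea to its moving complex zeros.

## 3 Preliminary

### 3.1 Diffusion models

Let $\mathbf X_0$ have an arbitrary law $p$ on $\mathbb R^m$. Let $\mathbf X_t$ be $\mathbf X_0$ plus independent $\mathcal N(0,t\,\mathrm{Id})$ noise, and let $p_t$ be its density. Tweedie's formula gives the denoiser
$$D_t(x)=\mathbb E[\mathbf X_0\mid \mathbf X_t=x]=x+t\nabla\log p_t(x).$$

We extend the dot product **bilinearly** to $\mathbb C^m$. The function
$$F(z,t)=(2\pi t)^{-m/2}\int e^{-(z-x)\cdot(z-x)/(2t)}\,p(dx)$$
is holomorphic on $\mathbb C^m\times\{\operatorname{Re}t>0\}$ and satisfies $\partial_tF=\frac12\Delta F$. For real $t>0$ it extends $p_t>0$, and
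$$F(\bar z,t)=\overline{F(z,t)},\qquad |F(z,t)|\le(2\pi t)^{-m/2}e^{|\operatorname{Im}z|^2/(2t)}.\tag{1}$$

### 3.2 Analytic sets

We use the following standard facts (Narasimhan, 1966; Chirka, 1989; Hörmander, 1990).

**(F1)** The irreducible components of the zero set of an entire function $F\not\equiv0$ form a locally finite family. The smooth points of each component $Z$ form a connected dense subset of $Z$. Every hypersurface $Z$ in a complex vector space has a reduced entire defining function $g_Z$. Locally, $F$ is a unit times a product of powers of the $g_Z$ of its components.

**(F2)** The common zero set of any family of holomorphic functions is analytic. Every real or complex analytic set is a countable union of connected real-analytic or complex submanifolds, respectively.

**(F3)** (Hartogs.) Let $h$ be entire on $\mathbb C^2$ with $h(0,0)\ne0$, and put $R(\omega)=\inf\{|\zeta|:h(\zeta,\omega)=0\}$. On the domain $\{\omega:h(0,\omega)\neq0\}$, the function $-\log R$ is subharmonic or identically $-\infty$.

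**(F4)** (Hadamard.) Suppose two nonzero entire functions of one variable have order at most two and the same zeros, with multiplicity. Then their ratio is $e^q$ for a polynomial $q$ of degree at most two.

### 3.3 Notation and additional assumptions

We identify the view $A_i$ with its row space $V_i$. For a real subspace $W$, we write $P_W$ for the orthogonal projection and $W_{\mathbb C}$ for the complexification. We put $P_i=P_{V_i}$. Views contained in other views are omitted from the list $V_1,\dots,V_I$. A *quadratic* is a polynomial of degree at most two.

**Assumption 1 (thin overlaps).** For all $i\ne j$, either $V_i\cap V_j=\{0\}$ or $A_iA_j^{\top}$ has rank one.

Under this assumption, a nonzero intersection $V_i\cap V_j$ is spanned by a unit vector $e$, and $P_iP_j=ee^\top$.

**Example 1.** The following systems are thin:

- any finite family of one-dimensional filters;
- any family of pairs of pixels;
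- finitely many generic projections of rank at most $m/2$;
- disjoint patches, together with the thumbnail that records the mean of each patch.

## 4 Bootstrapping Without a Residual

Data from a view also suffice to train the denoiser
$$D_t^W(x)=\mathbb E[P_W\mathbf X_0\mid P_W\mathbf X_t=P_Wx]$$
of any subspace $W$ of that view. We allow the first stage of bootstrapping to use these denoisers, together with an affine skip connection $\ell$. All coefficients and functions in the next two definitions may depend on $t$.

The law $p$ is **residual-free at $t$** if
$$D_t=\ell+\sum_kB_kD_t^{W_k}\tag{2}$$
for finitely many matrices $B_k$ and subspaces $W_k$ of views.

More generally, $p$ is **additive at $t$** if
$$D_t(x)=\ell(x)+\sum_{i=1}^Ig_i(A_ix)\tag{3}$$
for some continuous $\mathbb R^m$-valued functions $g_i$. We call any function of this form an *additive predictor*.

The law $p$ **splits** if there is an orthogonal decomposition $\mathbb R^m=E_0\oplus\dots\oplus E_J$ such that

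- the vectors $P_{E_j}\mathbf X_0$ are mutually independent;
- $P_{E_0}\mathbf X_0$ is Gaussian, possibly degenerate;
- each $E_j$ with $j\ge1$ lies in a view.

Exactness at one noise level does not imply splitting.

**Example 2.** Take the coordinate views $\{1,2\}$ and $\{2,3\}$ in $\mathbb R^3$. Give the four points $x=(\epsilon,\epsilon+\epsilon',\epsilon')$, with $\epsilon,\epsilon'\in\{\pm1\}$, masses proportional to $e^{|x|^2/2}$. Then
$$p_1(x)\propto e^{-|x|^2/2}\cosh(x_1+x_2)\cosh(x_2+x_3).$$
This density is Markov, so $D_1=D_1^{\{1,2\}}+D_1^{\{2,3\}}-D_1^{\{2\}}$. The support of $p$ is a nonrectangular parallelogram whose plane is parallel to neither view, so $p$ does not split.

## 5 Theoretical Analysis

### 5.1 Rigidity for thin overlaps

**Theorem 1.** Under Assumption 1, the following are equivalent for every probability law $p$ on $\mathbb R^m$.

1. $p$ splits.
2. $p$ is residual-free at every $t>0$.
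3. $p$ is additive on a set of noise levels with an accumulation point in $(0,\infty)$.

When these hold, (2) needs only the denoisers of the views themselves.

*Proof.* See Appendix C. ∎

Thus, unless $p$ splits, a residual is needed at all but a discrete set of noise levels, whatever networks are used on the views.

The main step is a statement about one noise level. It shows that behavior like that in Example 2 is confined to countably many levels, even if the views are chosen separately at each level.

**Theorem 2.** For every law $p$ there is a countable set $T_p\subset(0,\infty)$ with the following property. Suppose $t\notin T_p$ and $p$ is additive at $t$ for some thin system of views. Then there are mutually orthogonal subspaces $E_1,\dots,E_J$, each inside a view, and a quadratic $q$ such that
$$\log p_t(x)=q(x)+\sum_{j=1}^J\log p_t(P_{E_j}x).\tag{4}$$

*Proof.* See Appendix B. ∎

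### 5.2 Consequences

**Corollary 3.**

(a) Suppose $p_t(x)=\prod_{i=1}^I\psi_{i,t}(k_i\cdot x)$ on an interval of levels, with positive $C^1$ experts $\psi_{i,t}$. Then some pairwise orthogonal subfamily of the filters has independent responses $k_i\cdot\mathbf X_0$. The component of $\mathbf X_0$ orthogonal to this subfamily is Gaussian and independent of those responses.

(b) Suppose $\log p_t$ is a sum of $C^1$ pair interactions on an interval of levels. Then $p$ is an orthogonal product of a Gaussian law and laws of dimension at most two.

(c) A stationary real-valued sequence whose noisy version is a Markov chain for every $t>0$ is i.i.d.

The characterization also constrains small residuals.

**Corollary 4.** Fix thin views, $U>0$, $0<t_0<t_1$ and $\varepsilon>0$. There is $\delta>0$ with the following property. If $p$ is supported in $[-U,U]^m$ and a measurable family of additive predictors $h_t$ satisfies
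$$\int_{t_0}^{t_1}\mathbb E\,|D_t(\mathbf X_t)-h_t(\mathbf X_t)|^2\,dt\le\delta,$$
then $p$ is within 1-Wasserstein distance $\varepsilon$ of a law that splits.

*Proofs.* See Appendix D. ∎

A small residual therefore requires more than informative views. For a uniform sign $\epsilon$, the law of $(\epsilon,\epsilon,\epsilon)$ is uniquely determined by the views of Example 2, but it does not split.

### 5.3 Sharpness of the overlap condition

We call the views *coordinate views* if the $P_i$ commute. Each view is then a set of coordinates in a common orthonormal basis. Assumption 1 says exactly that no two views share two coordinates.

**Theorem 5.**

(a) For every system of coordinate views that violates Assumption 1, some mixture of four Gaussians is residual-free at every $t>0$ and does not split.

(b) There is a stationary Markov chain in $\mathbb R^2$, with dependent consecutive terms, that remains Markov after adding isotropic Gaussian noise of any variance.

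*Proof.* See Appendix E. ∎

For the chain in (b), denoisers of one-frame and two-frame clips combine exactly for sequences of every length. Corollary 3(c) shows that scalar frames admit no such chain.

### 5.4 Bounded data and arbitrary overlaps

Ma assumes bounded data. In that case a strong restriction holds without Assumption 1. Write $\operatorname{Sym}^rV=\operatorname{span}\{v^{\otimes r}:v\in V\}$.

**Theorem 6.** Let the views be arbitrary, and let $p$ have bounded support and satisfy condition 3 of Theorem 1. Then its cumulant tensors satisfy
$$\kappa_r\in\sum_i\operatorname{Sym}^rV_i\qquad(r\ge2).$$
Consequently:

(a) $p$ is the only such law with its mean and view marginals.

(b) If every view is orthogonal to at least one of two subspaces $W,W'$, then $P_W\mathbf X_0$ and $P_{W'}\mathbf X_0$ are independent.

*Proof.* See Appendix F. ∎

Consider disjoint patches and a low-resolution view obtained by pooling within patches. By (b), a zero residual forces the fine detail of each patch to be independent of everything outside that patch.

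## 6 Conclusion and Future Work

For thinly overlapping views, the first stage of bootstrapping can be exact only through independence and Gaussianity. For coordinate views, this stops being true precisely when two views share two coordinates.

Three questions remain open. The examples in Theorem 5 are unbounded, and we do not know whether bounded data must split when overlaps are larger. This case includes the views in Ma's experiments, for which we have only Theorem 6. We have also not treated views that share a line and are otherwise oblique. Finally, our proof of Corollary 4 gives no explicit value of $\delta$.

# Appendix

## A Auxiliary lemmas

Differentiating (3) in the sense of distributions gives
$$\partial_{v_1}\cdots\partial_{v_I}\nabla^3\log p_t=0\qquad\text{for all }v_i\in V_i^\perp.\tag{5}$$
Appendices A–C use additivity only through (5).

Fix $t>0$. A *component* means an irreducible component $Z$ of $\{F(\cdot,t)=0\}$. A *normal* at a smooth point of $Z$ is a vector $n\ne0$ such that the tangent space is $\{v:n\cdot v=0\}$. Let $E(Z)$ be the real span of the real and imaginary parts of all normals of $Z$.

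Call $Z$ *flat* if $\dim E(Z)=1$, and *curved* otherwise. By (1), the conjugate $\bar Z$ is also a component, and $E(\bar Z)=E(Z)$.

**Lemma 7.** Let $Z$ be a component and $E=E(Z)$.

(a) $Z=Z_0\times E_{\mathbb C}^\perp$ for a hypersurface $Z_0\subset E_{\mathbb C}$. We may therefore take $g_Z=g_Z\circ P_E$.

(b) If the normal direction is constant on a nonempty open subset of $Z$, then $Z$ is a hyperplane with a real normal. In particular, it is flat.

(c) If (5) holds, then $E$ lies in a view.

*Proof.* (a) Each $v\in E_{\mathbb C}^\perp$ is tangent to $Z$ at all smooth points. At such a point $z$, we have $z+\zeta v\in Z$ for small $\zeta$, and hence for all $\zeta\in\mathbb C$. The claim follows by density.

(b) By irreducibility, $Z$ is a hyperplane $\{n\cdot z=\gamma\}$. If $\operatorname{Re}n$ and $\operatorname{Im}n$ were independent, $Z$ would contain a real point. This contradicts $p_t>0$.

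(c) Identity (5) extends meromorphically to $\mathbb C^m$. Near a generic point of $Z$, write $F=h^k$ with $\nabla h\neq0$. Applying $r$ directional derivatives to $k\log h$ gives
$$(-1)^{r-1}k\,(r-1)!\,h^{-r}\prod_v\partial_vh$$
plus terms with poles of lower order. If the normal lay in no $(V_i)_{\mathbb C}$, we could choose all $I+3$ directions in (5) so that this product is nonzero, a contradiction. So the finitely many analytic conditions $n\in(V_i)_{\mathbb C}$ cover the connected smooth part of $Z$, and one of them holds throughout. ∎

The *leading form* of a holomorphic function at a point is its lowest nonzero homogeneous Taylor term.

**Lemma 8.** There is a countable set $T_p$ such that, for every positive $t\notin T_p$, the leading form of $F(\cdot,t)$ is harmonic at every point of $\mathbb C^m$.

*Proof.* For $k\ge2$, let $\Sigma_k$ be the analytic set of pairs $(z,t)$ at which $\partial_z^\alpha F=0$ for all $|\alpha|<k$. Write it as a countable union of connected complex manifolds.

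On each manifold, the function $t$ has countably many critical values. Indeed, its critical set is a countable union of connected manifolds, and $t$ is constant on each of them. Let $T_p$ consist of all the positive critical values so obtained, over all $k$.

Suppose $t\notin T_p$ and $F(\cdot,t)$ vanishes to order exactly $k\ge2$ at $z$. A manifold of $\Sigma_k$ through $(z,t)$ has a tangent vector $(v,1)$. For $|\alpha|=k-2$, differentiating $\partial^\alpha F=0$ along this vector gives
$$v\cdot\nabla\partial^\alpha F+\tfrac12\Delta\partial^\alpha F=0.$$
The first term involves derivatives of order $k-1$ and vanishes. Hence the leading form is harmonic. Forms of degree below two are always harmonic. ∎

**Lemma 9 (reflection).** Let $t\notin T_p$. Suppose components $Z,Z'$ are smooth at a common point, with linearly independent normals $n,n'$ and $n\cdot n'\neq0$. Then arbitrarily near that point there is a nonempty open set $\Gamma\subset Z\cap Z'$ with these properties:

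- On $\Gamma$, the normals can be scaled holomorphically so that $n\cdot n=n'\cdot n'=1$ and $c=n\cdot n'$ is a nonzero constant.
- Some component $Z''\supset\Gamma$ satisfies $n'-2cn\in E(Z'')_{\mathbb C}$ throughout $\Gamma$.

*Proof.* Locally, $Z\cap Z'$ is a manifold of codimension two. Choose a small open subset $\Gamma$ on which the vanishing order $k$ of $F$ is constant, and such that every component meeting $\Gamma$ contains $\Gamma$.

Let $L$ be the leading form at a point of $\Gamma$. Derivatives of order $k-1$ vanish along $\Gamma$, so $\partial_vL=0$ for every tangent vector $v$ of $\Gamma$. Thus $L$ is a binary form in $\xi=a\cdot z$ and $\eta=b\cdot z$, where $a,b$ is any basis of $N=\operatorname{span}(n,n')$. It is divisible by $n\cdot z$ and by $n'\cdot z$. Lemma 8 gives
$$\big[(a\cdot a)\partial_\xi^2+2(a\cdot b)\partial_\xi\partial_\eta+(b\cdot b)\partial_\eta^2\big]L=0.$$

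The dot product does not vanish identically on $N$. Suppose it has rank one, and choose $a$ in its kernel. Then $L=\xi^{k-1}(\alpha\xi+\beta\eta)$. One of $n,n'$ is therefore parallel to $a$, contradicting $n\cdot n'\ne0$.

So the rank is two, and we can choose $a\cdot a=b\cdot b=0$ and $a\cdot b=\frac12$. Then $L=\alpha\xi^k+\beta\eta^k$, and $\alpha\beta\neq0$ because $L$ has two distinct linear factors. After replacing $(a,b)$ by a suitable $(\lambda a,b/\lambda)$, the linear factors of $L$ are $\nu_j\cdot z$, where
$$\nu_j=e^{\mathrm i\pi j/k}a+e^{-\mathrm i\pi j/k}b.$$
These vectors satisfy
$$\nu_j\cdot\nu_l=\cos\frac{\pi(j-l)}k,\qquad \nu_l-2(\nu_j\cdot\nu_l)\nu_j=-\nu_{2j-l}.$$
Hence $n,n'$ can be normalized, $c$ is locally constant, and $(n'-2cn)\cdot z$ divides $L$.

By (F1), this linear factor divides the leading form of some $g_{Z''}$ vanishing at the point. Lemma 7(a) gives $n'-2cn\in E(Z'')_{\mathbb C}$. There are finitely many candidates for $Z''$, each giving a closed condition on $\Gamma$. One of them works on a smaller open set. ∎

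**Lemma 10.** Let $Z$ be curved and let $e\in E(Z)$ be a unit vector. Let $Z^\circ$ be the set of smooth points whose normal is neither parallel nor orthogonal to $e$. Then $\{e\cdot z:z\in Z^\circ\}$ is open and dense in $\mathbb C$.

*Proof.* Both excluded conditions are proper analytic conditions, so $Z^\circ$ is open and dense in $Z$. The map $z\mapsto e\cdot z$ is a submersion on $Z^\circ$, so its image is open.

Take $z_1\in Z^\circ$ with normal $n$, and a vector $v$ with $e\cdot v=0\ne n\cdot v$. Choose $z_0\in z_1+\mathbb Cv$ outside $Z$. Apply (F3) to $h(\zeta,\omega)=g_Z(z_0+\zeta v+\omega e)$. Since $R(0)<\infty$, the function $-\log R$ cannot equal $-\infty$ on an open set. So the image of $Z$ is dense, and therefore so is the image of $Z^\circ$. ∎

## B Proof of Theorem 2

Fix $t\notin T_p$, and assume (5) and Assumption 1. Every component $Z$ has $E(Z)$ inside a view, and this view is unique when $Z$ is curved. We write $E=E(Z)$ and $E'=E(Z')$.

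**Step 1. If $Z$ is curved, $E\subset V_i$ and $E'\cap V_i=\{0\}$, then $E\perp E'$.**

Suppose not. After replacing $Z'$ by its conjugate if necessary, some normal of $Z$ is not orthogonal to some normal of $Z'$. Since $E\cap E'=\{0\}$, the map $z\mapsto(P_Ez,P_{E'}z)$ is onto $E_{\mathbb C}\times E'_{\mathbb C}$. Hence
$$Z\cap Z'\cong Z_0\times Z_0'\times\mathbb C^{\,m-\dim E-\dim E'}.\tag{6}$$
The two normals therefore occur at a common point, and Lemma 9 applies. It gives a view $V_l$ with $n'-2cn\in(V_l)_{\mathbb C}$ on $\Gamma$. Here $l\ne i$, because $n'\notin(V_i)_{\mathbb C}$.

Vary the $Z_0$ coordinate in (6) over a small connected open set, keeping the other coordinates fixed. Then $n'$ is fixed, so differences of values of $n$ lie in $(V_i\cap V_l)_{\mathbb C}$. This space is zero or is spanned by a real unit vector $e$. A line $n_0+\mathbb Ce$ contains at most two solutions of $n\cdot n=1$. Thus $n$ is constant, contradicting Lemma 7(b).

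**Step 2. If $Z$ is curved, $E\subset V_i$ and $E'\not\subset V_i$, then $E\perp E'$.**

By Step 1 we may assume $E'\cap V_i\ne\{0\}$. Then $Z'$ is curved, and $E'\subset V_j$ for some $j\neq i$ with $P_iP_j=ee^\top$ and $e\in E'$. By Step 1 with the roles exchanged, we may also assume $e\in E$. We show that this case cannot occur.

Lemma 10 gives $x\in Z^\circ$ and $y\in(Z')^\circ$ with $e\cdot x=e\cdot y$. Since $E\cap E'=\mathbb Re$, some $z$ has $P_Ez=P_Ex$ and $P_{E'}z=P_{E'}y$. At $z$ the normals are independent, and
$$n\cdot n'=(e\cdot n)(e\cdot n')\ne0.$$

Apply Lemma 9 near $z$, and put $n''=n'-2cn$. Let $E(Z'')\subset V_l$. Again $l\neq i$, because $n'\notin(V_i)_{\mathbb C}$. Since $n\cdot n''=-c\ne0$, Step 1 shows that $V_i\cap V_l\ne\{0\}$. So $P_iP_l=\tilde e\tilde e^\top$ for a real unit vector $\tilde e$.

Put $\alpha=e\cdot n$ and $\beta=\tilde e\cdot n$. Then $\alpha\,(e\cdot n')=c$ and $\beta\,(\tilde e\cdot n'')=-c$. Applying $P_i$ to $2cn=n'-n''$ gives
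$$2n=\frac e\alpha+\frac{\tilde e}\beta.$$
Taking dot products with $e$ and with $\tilde e$ yields
$$2\alpha\beta=\frac\beta\alpha+e\cdot\tilde e=\frac\alpha\beta+e\cdot\tilde e.$$
Hence $\alpha=\pm\beta$, so $n$ is parallel to one of $e\pm\tilde e$ on an open subset of $\Gamma$.

The projection $\Gamma\to Z_0$ is open, because $e\cdot z$ is a submersion on $(Z')^\circ$. Thus $Z$ has constant normal direction on an open set, contradicting Lemma 7(b).

Now let $C_i$ be the sum of the spaces $E(Z)\subset V_i$ with $Z$ curved. By Step 2, the $C_i$ are mutually orthogonal.

**Step 3. The real unit normal $a$ of a flat component either lies in $C_i$ or is orthogonal to $C_i$.**

Suppose $a\notin C_i$, and $a\not\perp E(Z)$ for some curved $Z$ with $E(Z)\subset V_i$. Step 2 gives $a\in V_i$. Since $a\notin E(Z)$, decomposition (6) holds.

Lemma 9 now gives a component $Z''$ such that $E(Z'')_{\mathbb C}$ contains $a-2cn$ for the normalized normals $n$ on an open subset of $Z$. These normals are not constant, and $a\notin E(Z)$. So the vectors $a-2cn$ span at least two dimensions of $(V_i)_{\mathbb C}$. It follows that $Z''$ is curved and that its view is $V_i$. Then $a-2cn\in(C_i)_{\mathbb C}$, so $a\in C_i$, a contradiction.

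**Step 4. Normals of flat components that are orthogonal to all $C_i$ are pairwise parallel or orthogonal.**

Call two such normals *oblique* if they are neither parallel nor orthogonal. Suppose the components $\{a_1\cdot z=\gamma_1\}$ and $\{a_2\cdot z=\gamma_2\}$ have oblique real unit normals. Choose a real $x_0$ with $a_r\cdot x_0=\operatorname{Re}\gamma_r$ for $r=1,2$.

Consider all components of the form
$$Z(a,d)=\{z:a\cdot(z-x_0)=\mathrm i d\},$$
where $d$ is real and $a$ is a real unit vector orthogonal to every $C_i$. They have three properties:

- $d\ne0$, because $p_t(x_0)>0$.
- The signs of $a$ and $d$ can be changed independently, by conjugation symmetry.
- Only finitely many have $|d|$ below any given bound, by local finiteness and because $x_0+\mathrm ida\in Z(a,d)$.

Among their oblique pairs, choose one minimizing $|d_1|+|d_2|$. We may arrange that $0<d_1\le d_2$ and $c=a_1\cdot a_2\in(0,1)$.

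Lemma 9 gives a component $Z''$ through a point of their intersection with $a_3=a_2-2ca_1\in E(Z'')$. The unit vector $a_3$ is orthogonal to every $C_i$, so $Z''$ is flat. Therefore
$$Z''=Z(a_3,\ d_2-2cd_1).$$
But $a_1\cdot a_3=-c$ and $|d_2-2cd_1|<d_2$, contradicting minimality.

**Step 5. Factorization.**

Let $E_1,\dots,E_J$ be the nonzero $C_i$ together with the distinct lines from Step 4. They are mutually orthogonal, and each lies in a view. Every $E(Z)$ lies in exactly one of them.

If $E(Z)\subset E_j$, then $g_Z(P_{E_j}z)=g_Z(z)$. Otherwise $g_Z(P_{E_j}z)=g_Z(0)\ne0$. Hence
$$F(z,t)\Big/\prod_jF(P_{E_j}z,t)$$
has neither zeros nor poles, and equals $e^{q(z)}$ for an entire $q$. By (1) and (F4), $q$ is quadratic on each complex line through the origin. So $q$ is quadratic. The quotient is positive on $\mathbb R^m$, so we can take $q$ real there. This proves (4). ∎

## C Proof of Theorem 1

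**1 ⇒ 2.** Suppose $E_j\subset V_i$. The vector $(P_i-P_{E_j})\mathbf X_t$ is independent of the pair $(P_{E_j}\mathbf X_0,P_{E_j}\mathbf X_t)$. Hence
$$P_{E_j}D_t^{V_i}=D_t^{E_j}=P_{E_j}D_t.$$
The Gaussian part $P_{E_0}D_t$ is affine. Summing gives (2), using only the views themselves.

**2 ⇒ 3.** This is immediate.

**3 ⇒ 1.** By analyticity in $t$, identity (5) holds for all $t>0$. So (4) holds for all $t\notin T_p$. However, the subspaces in (4) may move with $t$, and $q$ may couple them. We use the heat equation to handle both problems.

**Step 1. Choosing the subspaces smoothly.**

Write
$$u(x,t)=\log p_t(x)=u(0,t)+b(t)\cdot x+\tfrac12x^\top H(t)x+\tilde u(x,t),$$
where $\tilde u=O(|x|^3)$ near $x=0$.

Call a list $\Pi_1,\dots,\Pi_J$ of nonzero orthogonal projections *admissible at $t$* if their ranges $E_j$ are mutually orthogonal, each $E_j$ lies in a view $V_{i(j)}$, and
$$\tilde u(x,t)=\sum_j\tilde u(\Pi_jx,t)\quad\text{for all }x.\tag{7}$$
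Its *type* records the ranks and the indices $i(j)$. There are finitely many types. By (4), some type occurs for uncountably many $t$. Among such types, choose one with the smallest total rank.

Comparing Taylor coefficients turns (7) into equations that are polynomial in the $\Pi_j$. Their coefficients are holomorphic in $t$ wherever $F(0,t)\neq0$. By (F2), the admissible tuples $(t,\Pi_1,\dots,\Pi_J)$ of our type form a real analytic set, and so a countable union of connected manifolds. The function $t$ is nonconstant on one of them. We obtain a smooth admissible family $\Pi_j(t)$ on some interval.

Put $u_j(x,t)=\tilde u(\Pi_j(t)x,t)$. For all but countably many $t$ in this interval,
$$\operatorname{span}\{\nabla u_j(x,t):x\in\mathbb R^m\}=E_j(t).\tag{8}$$
Otherwise we could replace $E_j$ by this span, discarding it if it is zero. A type of smaller total rank would then occur uncountably often.

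**Step 2. Equations of motion.**

The heat equation gives $\partial_tu=\frac12\Delta u+\frac12|\nabla u|^2$. The gradients $\nabla u_j$ are mutually orthogonal. By (7), $\nabla\tilde u(\Pi_jx)=\nabla u_j(x)$, so
$$\partial_tu_j(x)=(\partial_t\tilde u)(\Pi_jx)+\nabla u_j(x)\cdot\dot\Pi_jx.$$
Substitution shows that
$$\sum_j\nabla u_j(x)\cdot(\dot\Pi_j-H)(\mathrm{Id}-\Pi_j)x\tag{9}$$
equals a quadratic plus a sum of functions of the individual $\Pi_jx$.

Expand in orthonormal coordinates adapted to the $E_j$. Every monomial in the $j$th term of (9) has degree at least two in $E_j$ and degree exactly one in $E_j^\perp$. No other term on either side contains such a monomial. So each term of (9) vanishes.

By (8) and continuity, $\Pi_j(\dot\Pi_j-H)(\mathrm{Id}-\Pi_j)=0$ throughout the interval. Transposing and differentiating $a=\Pi_ja$, we find that every smooth $a(t)\in E_j(t)$ satisfies
$$\dot a-Ha\in E_j.\tag{10}$$
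The terms of degree two in the equation for $u$ give
$$\dot H=H^2+\sum_lR_l,\qquad R_l=\Pi_lR_l\Pi_l.\tag{11}$$
Here $R_l$ is the Hessian at zero of $\frac12\Delta u_l+b\cdot\nabla u_l$.

**Step 3. Powers of $H$ do not couple the blocks.**

We claim that $\Pi_jH^r\Pi_k=0$ for all $r\ge0$ and $j\ne k$. This holds for $r=0$. Assume it throughout the interval for all powers up to $r$.

Take smooth $a\in E_j$ and $a'\in E_k$, and differentiate $a^\top H^ra'=0$ using (10) and (11). The terms containing $\dot a-Ha$ or $\dot a'-Ha'$ vanish by the induction hypothesis. So does each term $a^\top H^sR_lH^{r-1-s}a'$, since $l$ differs from at least one of $j,k$. What remains is
$$(r+2)\,a^\top H^{r+1}a'=0,$$
which proves the claim.

**Step 4. Powers of $H$ keep each block in its view.**

We claim that $H^rE_j\subset V_{i(j)}$ for all $r\ge0$. This holds for $r=0$. Assume it for all powers up to $r$. For smooth $a\in E_j$, equations (10), (11) and Step 3 give
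$$\frac d{dt}(H^ra)=(r+1)H^{r+1}a+H^r(\dot a-Ha)+\sum_{s=0}^{r-1}H^sR_jH^{r-1-s}a.$$
The left side lies in the fixed subspace $V_{i(j)}$. So does every term on the right after the first. Hence $H^{r+1}a\in V_{i(j)}$.

**Step 5. Independence.**

Fix $t$ in the interval and put $\widehat E_j=\sum_{r\ge0}H^rE_j$. These subspaces are mutually orthogonal and $H$-invariant, and each lies in a view. Let $\widehat E_0$ be the orthogonal complement of their sum.

Then $\log p_t$ is a sum of functions of the projections onto the $\widehat E_j$, and it is quadratic on $\widehat E_0$. So the law of $\mathbf X_t$ splits. The characteristic function of $\mathbf X_0$ is that of $\mathbf X_t$ multiplied by $e^{t|\xi|^2/2}$. It factors over the same subspaces, with a Gaussian factor on $\widehat E_0$. Thus $p$ splits. ∎

## D Proofs of Corollaries 3 and 4

**Corollary 3.** Parts (a) and (b) follow from Theorem 1 and Example 1.

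For (c), apply Theorem 1 to three consecutive terms, with views $\{1,2\}$ and $\{2,3\}$. Refine the Gaussian block into the eigenspaces of its covariance, with projections $\Pi_\lambda$.

By the Markov property, the $(1,3)$ entry of $\nabla^2\log p_t$ is zero. Blocks inside a view contribute nothing to this entry. Hence $\sum_\lambda(\Pi_\lambda)_{13}/(\lambda+t)=0$ for all $t>0$, and every block projection has zero $(1,3)$ entry. Any two block projections, equal or not, therefore satisfy
$$\Pi_{12}\Pi'_{23}=(\Pi\Pi')_{13}=0.$$

By symmetry we may assume that all entries $\Pi_{12}$ vanish. The first coordinate axis then lies in one block. If that block is a line or is isotropic Gaussian, the first term is independent of the other two. Otherwise the block is the view $\{1,2\}$, and the third term is independent of the other two.

By stationarity, any two consecutive terms are independent. The noisy chain is therefore i.i.d., and characteristic functions give the same conclusion for the clean sequence. ∎

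**Corollary 4.** Suppose not. Then there are laws $p^{(k)}$ on the cube, each at distance greater than $\varepsilon$ from every law that splits, whose integrated errors tend to zero. Pass to a subsequence along which $p^{(k)}\to p$ in Wasserstein distance and the error tends to zero for almost every $t\in[t_0,t_1]$.

For such $t$, the denoisers converge pointwise and boundedly to $D_t$, and the noisy densities are uniformly bounded below on compact sets. So $D_t$ is a limit of additive predictors in $L^2_{\mathrm{loc}}$. Distributional derivatives pass to this limit, so (5) holds at these levels. By Appendix C, $p$ splits, a contradiction. ∎

## E Proof of Theorem 5

The matrices
$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S'=\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
anticommute, so $(\epsilon S+\epsilon'S')^2=2\,\mathrm{Id}$ for all signs $\epsilon,\epsilon'$. Define the positive definite matrices
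$$\Sigma_{\epsilon,\epsilon'}=\mathrm{Id}+\tfrac12(\epsilon S+\epsilon'S').$$
Put $\tau=1+t$ and $\lambda=\tau^2-\frac12$. Then $\Sigma_{\epsilon,\epsilon'}+t\,\mathrm{Id}$ has determinant $\lambda$ and inverse $\lambda^{-1}\big(\tau\,\mathrm{Id}-\frac12(\epsilon S+\epsilon'S')\big)$. The corresponding centered Gaussian density is
$$\frac{e^{-\tau|w|^2/(2\lambda)}}{2\pi\sqrt\lambda}\,\exp\Big(\frac{\epsilon\,w^\top Sw}{4\lambda}\Big)\exp\Big(\frac{\epsilon'\,w^\top S'w}{4\lambda}\Big).\tag{12}$$
The two signs thus appear in separate factors at every noise level.

**(a)** Suppose $V_1$ and $V_2$ share a pair of coordinates $w$. Let $y$ denote all other coordinates of $V_1$, and let $y'$ be one coordinate of $V_2$ outside $V_1$. These exist because neither view contains the other.

Draw independent uniform signs $\epsilon,\epsilon'$. Given the signs, draw independently
$$w\sim\mathcal N(0,\Sigma_{\epsilon,\epsilon'}),\qquad y\sim\mathcal N(0,(2+\epsilon)\mathrm{Id}),\qquad y'\sim\mathcal N(0,2+\epsilon'),$$
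and set all remaining coordinates to zero. Summing over the signs and using (12) gives
$$p_t=e^{q}\cosh q_1(w,y)\,\cosh q_2(w,y').$$
Here $q$ is a diagonal quadratic. Each of $q_1,q_2$ is a real constant plus a nondegenerate quadratic form in the indicated variables.

So the noisy $y$ and $y'$ are conditionally independent given the noisy $w$. Tweedie's formula gives
$$D_t=D_t^{(w,y)}+D_t^{(w,y')}-D_t^{(w)}\qquad\text{for all }t>0,$$
and $p$ is residual-free.

Suppose $p$ split. Then $F(\cdot,t)$ would factor over the blocks, with a zero-free Gaussian factor. Every $E(Z)$ would lie in some block $E_j$ with $j\ge1$.

The sets $\{q_1=\mathrm i\pi/2\}$ and $\{q_2=\mathrm i\pi/2\}$ are components, since their quadratic parts have rank at least three. Their spaces $E(Z)$ are $V_1$ and the span of the coordinates $(w,y')$. These spaces intersect nontrivially, so they lie in the same block. That block strictly contains the maximal view $V_1$, a contradiction.

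**(b)** Let $(\epsilon_j)_{j\in\mathbb Z}$ be independent uniform signs. Given the signs, draw independent frames with laws $\mathcal N(0,\Sigma_{\epsilon_j,\epsilon_{j+1}})$. The resulting sequence is stationary. By (12), for every $t\ge0$ the density of $K$ consecutive noisy frames is proportional to
$$\exp\Big(-\frac{\tau}{2\lambda}\sum_{j=1}^K|x_j|^2\Big)\prod_{j=1}^{K+1}\cosh\frac{x_{j-1}^\top S'x_{j-1}+x_j^\top Sx_j}{4\lambda},$$
where $x_0=x_{K+1}=0$. This is a Markov density. For $K=2$ its logarithm has a nonzero mixed derivative between the two frames, so they are dependent. ∎

## F Proof of Theorem 6

For $s\in\mathbb R$ and $z\in\mathbb R^m$, put
$$\Lambda_s(z)=\log\int e^{z\cdot x-s|x|^2/2}\,p(dx).$$
This function is real analytic in $(s,z)$ and Lipschitz in $z$. Also $D_t(x)=\nabla\Lambda_{1/t}(x/t)$.

Let $\Phi$ be a homogeneous polynomial of degree $r\ge2$ that vanishes on every $V_i$. For each $i$, it lies in the ideal generated by the linear forms vanishing on $V_i$. Hence $\Phi(\partial)$ annihilates every additive predictor. If $p$ is additive at $1/s$, it follows that $\Phi(\partial)\Lambda_s$ is constant in $z$.

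Integrate this constant against $R^{-m}\chi(z/R)$, where $\chi$ is smooth, compactly supported and has integral one. Integrating by parts $r-1$ times shows that the constant is $O(R^{1-r})$. Letting $R\to\infty$, it is zero.

By analyticity in $s$, we get $\Phi(\partial)\Lambda_0(0)=0$, that is, $\langle\Phi,\kappa_r\rangle=0$. As symmetric tensors, these $\Phi$ form exactly the orthogonal complement of $\sum_i\operatorname{Sym}^rV_i$. This proves the first assertion.

**(a)** For two such laws with equal view marginals, the difference of their $r$th cumulants lies in $\sum_i\operatorname{Sym}^rV_i$ and is orthogonal to every summand. It is therefore zero for all $r\ge2$. The means agree by hypothesis, and cumulants determine a bounded law.

**(b)** Every tensor in $\operatorname{Sym}^rV_i$ vanishes when one argument lies in $W$ and another lies in $W'$. So all mixed cumulants of the bounded vectors $P_W\mathbf X_0$ and $P_{W'}\mathbf X_0$ vanish, and these vectors are independent. ∎
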